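# Optimal Bounds on the Probability of Misclassification from k Information Measures with Independent Coordinates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Van Ness showed that the divergence J gives no nontrivial upper bound on the Bayes error, and asked for a better measure that is still convenient for independent coordinates. We consider every system of k real measures that are continuous, are unchanged by relabeling of the sample points, and can be jointly combined over independent coordinates by any rule. For a fixed number M ≥ 2 of classes with known densities, the smallest worst-case gap between upper and lower bounds on the Bayes error based on such a system is shown to have exact order $k^{-(M+1)/(2M-2)}$. For two classes this is $k^{-3/2}$. The counterexamples need only binary coordinates and equal priors. The matching bounds use measures that multiply over coordinates, and they hold for all densities, priors, and dimensions.**

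## I. Introduction

When the coordinates of an observation vector are independent within each class, it is natural to judge classification performance by a few numbers that can be accumulated one coordinate at a time. The divergence J is such a number. Van Ness [17, Theorem 1] proved that, for two equally likely classes, the best upper bound on the Bayes error $P_e$ in terms of J is the trivial bound ½. He left open the problem of finding a measure that is convenient under independence and bounds $P_e$ well from above.

Much is known about particular measures. The Bhattacharyya coefficient $\rho=\int\sqrt{f_1f_2}$ multiplies over coordinates and satisfies
$$\tfrac12\bigl(1-\sqrt{1-\rho^2}\bigr)\le P_e\le\tfrac12\rho \tag{1a}$$
(Kailath [7]). These bounds are tight (see Sason [14]), and they can be as much as $(\sqrt2-1)/2$ apart. Arbitrarily close bounds are given in [1], but through integrals over the whole sample space. Mu *et al.* [11] represent the additive divergences that obey data processing as mixtures of Rényi divergences. Cruz, Calmon, and Yu [3] classify the single $f$-divergences that have a product formula.

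Other work uses the marginals in a less restricted way. Kontorovich [8] studies what the marginal total variation distances say about the product. Avital *et al.* [2], and Smirnov [15] for binary coordinates, determine $1-2P_e$ up to a constant factor. Feng, Liu, and Liu [6] approximate it to any accuracy with lists whose length grows with the dimension. In differential privacy, Fourier transforms of the log likelihood ratio are used to combine independent components [9], [18].

This paper asks how closely $P_e$ can be bounded by the *best possible* system of $k$ measures, uniformly in the dimension. We require neither additivity, nor data processing, nor an integral form. Let $\Delta_M(k)$ be the smallest worst-case gap between upper and lower bounds for $M$ classes, as defined in Section II. Our main result, Theorem 3, is
$$c_M\,k^{-\gamma}\le\Delta_M(k)\le C_M\,k^{-\gamma},\qquad \gamma=\frac12+\frac1{M-1}. \tag{1b}$$

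The left inequality (Section III) gives a counterexample of Van Ness's kind against every system at once. The right inequality (Section IV) answers his question with the optimal order of absolute accuracy. To our knowledge this order has not been determined before, even for two classes. Section V identifies the nonnegative additive measures that fail as completely as J does.

## II. Notation and Summaries

Fix $M\ge2$, and put $d=M-1$ and $\gamma=\frac12+\frac1d$. The letter $C$ denotes positive constants depending only on $M$.

A *problem* is a list $E=(f_1,\dots,f_M)$ of class densities with respect to a common σ-finite measure. For $\tau\in[0,1]^M$ let
$$R(E,\tau)=\int\max_j\tau_jf_j .$$
The Bayes error under priors $\pi$ is $P_e(E,\pi)=1-R(E,\pi)$, written $P_e(E)$ when the priors are equal. For two problems on the same space,
$$|R(E,\tau)-R(E',\tau)|\le\sum_j\tau_j\|f_j-f_j'\|_1. \tag{2a}$$
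The problem $E\otimes F$ consists of observing $E$ and $F$ independently given the class. Thus a problem with $N$ independent coordinates has the form $E_1\otimes\dots\otimes E_N$.

Let $\mathcal E$ be the set of problems with a finite sample space and strictly positive probabilities. A *summary of length $k$* is a map $\Phi:\mathcal E\to\mathbb R^k$ with the following properties.

1. $\Phi$ is unchanged by relabeling the sample points.
2. On each fixed sample space, $\Phi$ is continuous in the probabilities.
3. $\Phi(E\otimes F)$ is a function of $\Phi(E)$ and $\Phi(F)$.

Nothing is assumed about the function in 3). Any finite list drawn from J, the Kullback–Leibler numbers, the Rényi divergences, and the cumulants of log likelihood ratios is a summary. Without 3), $P_e$ itself would qualify. Without 2), one real number could encode the entire problem.

The best upper and lower bounds on $P_e$ that depend on $\Phi$ alone are the supremum and infimum of $P_e$ over a level set of $\Phi$. We therefore define
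$$\Delta_M(k)=\inf_\Phi\ \sup\{P_e(E)-P_e(E'):E,E'\in\mathcal E,\ \Phi(E)=\Phi(E')\}, \tag{2b}$$
where the infimum is over all summaries of length $k$.

*Example 1*

Call $s=(s_j)_{j\in S}$ an *exponent* if $S\subset\{1,\dots,M\}$, $|S|\ge2$, and the $s_j$ are complex numbers with $\operatorname{Re}s_j=1/|S|$ and $\sum s_j=1$. For $y\in[0,\infty)^M$ write $y^s=\prod_{j\in S}y_j^{s_j}$, with $0^{s_j}=0$. Put
$$H_s(E)=\int\prod_{j\in S}f_j^{s_j}.$$
This is the Hellinger transform [10] at a complex argument. Hölder's inequality gives $|H_s|\le1$, and Fubini's theorem gives
$$H_s(E_1\otimes\dots\otimes E_N)=H_s(E_1)\cdots H_s(E_N). \tag{2c}$$
Hence the real and imaginary parts of $m$ such numbers form a summary of length $2m$.

## III. A Counterexample for Every Summary

Fix a summary $\Phi$ of length $k$, and write $E\sim E'$ when $\Phi(E)=\Phi(E')$. By 1) and 3), the order of factors is irrelevant and such relations may be multiplied together. We first show that, on products of many rare events, a nonlinear summary loses as many directions as a linear one.

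Let $A$ be a set of $n>k$ elements, and let $a_{\alpha j}\in[1,2]$ for $\alpha\in A$, $1\le j\le M$. For $0<p<\frac12$, let $X_\alpha(p)$ be the binary problem in which class $j$ produces a 1 with probability $pa_{\alpha j}$. The *mass* of a product of such factors is the sum of their parameters $p$.

For $u\in[0,\infty)^A$, let $\Pi(u)$ be the problem of observing independent Poisson variables, one for each $\alpha$, with means $u_\alpha a_{\alpha j}$ under class $j$. We never apply $\Phi$ to $\Pi(u)$. Positive and negative parts, minima, and integer parts of vectors are taken coordinatewise.

*Proposition 1:* There is a subspace $W\subset\mathbb R^A$ of dimension $n-k$ with the following property. For each $v\in W$ there is a sequence of pairs $E_m\sim E_m'$, the two members of each pair being products of equally many factors $X_\alpha(\cdot)$, such that for all $\tau$
$$R(E_m,\tau)\to R(\Pi(v^+),\tau),\qquad R(E_m',\tau)\to R(\Pi(v^-),\tau).$$

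*Proof:* Let $m\ge2$, $p=m^{-3}$, and $\chi(t)=\min(1,\max(0,t))$. For $y\in[0,m]^A$ put
$$G(y)=\bigotimes_{\alpha\in A}\ \bigotimes_{l=1}^m X_\alpha\Bigl(\frac pm+\Bigl(p-\frac pm\Bigr)\chi(y_\alpha-l+1)\Bigr).$$
This is a continuous family in $\mathcal E$ on a fixed sample space. For a nonnegative integer vector $z$, let $X^z$ be the product containing $z_\alpha$ copies of $X_\alpha(p)$ for each $\alpha$. Then
$$G(y)=X^{\lfloor y\rfloor}\otimes(\text{a product of mass at most }2np). \tag{3a}$$

On the Euclidean unit sphere of $\mathbb R^A$, the map
$$e\mapsto\Phi(G(me^+))-\Phi(G(me^-))\in\mathbb R^k$$
is odd and continuous. By the Borsuk–Ulam theorem, used here as in [4], it has a zero in every subspace of dimension $k+1$. Passing repeatedly to orthogonal complements, we obtain orthonormal vectors $e_{1,m},\dots,e_{n-k,m}$ with
$$G(me_{l,m}^+)\sim G(me_{l,m}^-). \tag{3b}$$
Restrict $m$ to a subsequence along which each $e_{l,m}$ converges to some $e_l$. Let $W$ be the span of the orthonormal vectors $e_l$.

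Let $v=\sum_l\lambda_le_l$. For each $l$, take $\lfloor m|\lambda_l|\rfloor$ copies of (3b), exchanging its sides if $\lambda_l<0$, and multiply all these relations. By (3a) the result has the form
$$X^z\otimes Z\sim X^{z'}\otimes Z',$$
where, as $m\to\infty$ with $n$ and $v$ fixed,
$$z,z'=O(m^2),\qquad z-z'=m^2v+o(m^2),$$
and $Z,Z'$ have mass $O(mp)$. Set
$$K=X^{\min(z,z')},\qquad Y=X^{(z-z')^+}\otimes Z,\qquad Y'=X^{(z-z')^-}\otimes Z'.$$
Then $Y\otimes K\sim Y'\otimes K$, and $Y,Y'$ have equally many factors.

We cannot cancel $K$, but we can reuse it, as in the familiar catalysis argument for comparing experiments. Replacing one copy of $Y$ at a time gives
$$E_m:=Y^{\otimes m}\otimes K\ \sim\ Y'^{\otimes m}\otimes K=:E_m'.$$

The factor $Z^{\otimes m}\otimes K$ of $E_m$ has mass $O(m^2p)=O(1/m)$. Under every class it consists entirely of zeros with probability tending to 1, so by (2a) it may be dropped in computing $\lim R(E_m,\tau)$.

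In the remaining factor $X^{m(z-z')^+}$, the numbers of 1's of each type $\alpha$ are sufficient, so passing to them does not change $R$. They are independent binomial variables. Since $pm(z-z')^+\to v^+$, their joint law under each class converges in total variation to that in $\Pi(v^+)$. Now (2a) gives the first limit, and the second is proved in the same way. Q.E.D.

Next we choose the $a_{\alpha j}$ so that every large subspace contains a direction that matters for classification. For an integer $r\ge1$ let
$$A=\{1,\dots,r\}^d,\qquad n=r^d,\qquad q=2^{1/r},\qquad a_{\alpha j}=q^{\alpha_j}.$$
In the rest of this section every point of $\mathbb Z^d$ is given an $M$th coordinate equal to 0.

*Proposition 2:* If $W\subset\mathbb R^A$ is a subspace with $\dim W\ge n/2+M$, then for some $v\in W$ and $\tau\in(0,1)^M$,
$$|R(\Pi(v^+),\tau)-R(\Pi(v^-),\tau)|>2^{-M-5}n^{-\gamma}.$$

*Proof:* The vectors of $W$ satisfying
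$$\sum_\alpha v_\alpha q^{\alpha_j}=0,\qquad j=1,\dots,M, \tag{3c}$$
form a subspace of dimension at least $n/2$. We use a standard trace argument from the theory of widths [12]. The orthogonal projection $Q$ onto this subspace has a diagonal entry $Q_{\alpha\alpha}\ge\frac12$. The corresponding column $v$ satisfies $v_\alpha=\|v\|_2^2=Q_{\alpha\alpha}$, so
$$\|v\|_\infty/\|v\|_1\ge Q_{\alpha\alpha}/\sqrt{nQ_{\alpha\alpha}}\ge(2n)^{-1/2}.$$
Rescale so that $\|v\|_1=\frac12$. Then $\|v\|_\infty\ge(8n)^{-1/2}$, and (3c) with $j=M$ gives $\|v^\pm\|_1=\frac14$. Also by (3c), the number
$$c_j=\exp\Bigl(-\sum_\alpha v^\pm_\alpha q^{\alpha_j}\Bigr)\ge e^{-1/2}$$
is the same for both signs.

For $u=v^\pm$, a vector of counts $(\nu_\alpha)$ has probability $c_jq^{\xi_j}\prod_\alpha u_\alpha^{\nu_\alpha}/\nu_\alpha!$ under class $j$, where $\xi=\sum_\alpha\nu_\alpha\alpha$. Grouping the counts by $\xi$, we get the absolutely convergent expression
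$$D(\tau):=R(\Pi(v^+),\tau)-R(\Pi(v^-),\tau)=\sum_{\xi\in\mathbb Z^d}\sigma(\xi)\max_j\tau_jc_jq^{\xi_j}, \tag{3d}$$
where, with $*$ denoting convolution on $\mathbb Z^d$,
$$\sigma=\sum_{l\ge1}\frac{(v^+)^{*l}-(v^-)^{*l}}{l!}
=v+\sum_{l\ge2}\frac1{l!}\,v*\sum_{t=0}^{l-1}(v^+)^{*t}*(v^-)^{*(l-1-t)}.$$
It follows that $\|\sigma-v\|_\infty\le(e^{1/4}-1)\|v\|_\infty$. At a point $\alpha^*$ where $|v|$ is largest,
$$|\sigma(\alpha^*)|\ge0.7\,(8n)^{-1/2}. \tag{3e}$$

A mixed difference isolates this value of $\sigma$. For positive $y_j$ we have $\max_jy_j=\int_0^\infty(1-\prod_j\mathbf 1[y_j\le t])\,dt$. Hence, for $b\in\mathbb Z^d$,
$$\sum_{\epsilon\in\{0,1\}^M}(-1)^{\sum\epsilon_j}\max_jq^{b_j+\epsilon_j}
=-\int_0^\infty\prod_{j=1}^M\mathbf 1[q^{b_j}\le t<q^{b_j+1}]\,dt .$$
Since $b_M=0$, the right side is $-(q-1)$ when $b=0$ and is zero otherwise.

Put $\tau_j^\epsilon=q^{\epsilon_j-\alpha_j^*}/(4c_j)$. These numbers are positive and at most $e^{1/2}/2<1$. By (3d),
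$$\sum_\epsilon(-1)^{\sum\epsilon_j}D(\tau^\epsilon)=-\tfrac14(q-1)\sigma(\alpha^*).$$
Using (3e), $q-1\ge(\ln2)/r$, and $r\sqrt n=n^\gamma$, we find an $\epsilon$ with
$$|D(\tau^\epsilon)|\ge2^{-M}\,\frac{0.7\ln2}{4\sqrt8}\,n^{-\gamma}>2^{-M-5}n^{-\gamma}.$$
Q.E.D.

*Theorem 1:* For every summary $\Phi$ of length $k$ there are $E,E'\in\mathcal E$, each consisting of the same finite number of independent binary coordinates, such that $\Phi(E)=\Phi(E')$ and, with equal priors,
$$P_e(E)-P_e(E')\ge\frac{2^{-M-5}}{M}\,\bigl[2^M(k+M)\bigr]^{-\gamma}.$$

*Proof:* Take the least $r$ with $n=r^d\ge2(k+M)$. Then $n\le2^M(k+M)$ and $n-k\ge n/2+M$. Propositions 1 and 2 give a pair $E_m\sim E_m'$ and $\tau\in(0,1)^M$ with
$$|R(E_m,\tau)-R(E_m',\tau)|>2^{-M-5}n^{-\gamma}. \tag{3f}$$

It remains to pass to equal priors. Let $F_\delta$ have $M$ independent binary coordinates. The $j$th equals 1 with probability $1-\tau_j$ under class $j$, and with probability $\delta$ under the other classes. When $\delta=0$, class $j$ produces all zeros with probability $\tau_j$ and is otherwise identified with certainty. Thus, for every problem $G$,
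$$P_e(G\otimes F_0)=1-\frac1M\Bigl[R(G,\tau)+\sum_j(1-\tau_j)\Bigr].$$
By (2a), replacing $F_0$ with $F_\delta$ changes this value by at most $2M\delta$. For $0<\delta<1$ we have $F_\delta\in\mathcal E$, and therefore $E_m\otimes F_\delta\sim E_m'\otimes F_\delta$. Since (3f) is strict, these two problems, in the appropriate order, have the required property for small $\delta>0$. Q.E.D.

## IV. Bounds of Optimal Order

We now show that the summaries of Example 1 attain the order in Theorem 1. The task reduces to approximating $\min_jy_j$ by a short sum of powers $y^s$.

Our method of thinning each dyadic block of a Fourier series comes from $m$-term trigonometric approximation; see DeVore and Temlyakov [5]. The case $d=1$ of Proposition 4 is classical in that theory. The thinning rests on the following result of Reis and Rothvoss [13, Corollary 5, $p=\infty$], which builds on Spencer [16].

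*If $z$ is in the convex hull of a set in $[-1,1]^D$ and $m\ge1$ is an integer, then some average of $m$ points of the set, with repetition allowed, is within*
$$K_0\sqrt{\ln(2+2D/m)/m} \tag{4a}$$
*of $z$ in the maximum norm, where $K_0$ is an absolute constant.* (The case $m>D$ follows from the case $m=D$ by appending zero coordinates.)

For a trigonometric polynomial $T(x)=\sum c_\nu e^{i\nu\cdot x}$, $\nu\in\mathbb Z^d$, write $\|T\|_A=\sum|c_\nu|$. Multi-indices $l,\beta$ have $d$ nonnegative integer entries, and $|l|=\sum l_j$.

*Proposition 3:* Suppose the frequencies of $T$ satisfy $|\nu_j|\le2^{l_j+1}$ for $j\le d$, and let $V=2^{|l|}$. For all real $\mu,\kappa>0$ there is a trigonometric polynomial $T'$ with at most $\mu$ terms such that
$$\|T-T'\|_\infty\le C_\kappa\|T\|_A\,\mu^{-1/2}(V/\mu)^\kappa,$$
where $C_\kappa$ depends only on $\kappa$ and $d$.

*Proof:* We may assume $T\ne0$. If $\mu<1$, take $T'=0$. If $\mu\ge5^dV$, take $T'=T$.

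Otherwise use a grid on $[0,2\pi)^d$ with $\lceil2\pi d\,2^{l_j+1}\rceil$ equally spaced points in direction $j$. It has at most $CV$ points. By Bernstein's inequality, the supremum norm of any polynomial with frequencies in the given box is at most twice its maximum modulus on the grid.

Now $T/\|T\|_A$ is a convex combination of the functions $(c_\nu/|c_\nu|)e^{i\nu\cdot x}$ with $c_\nu\neq0$. Apply (4a), with $m=\lfloor\mu\rfloor$, to their real and imaginary parts on the grid. This gives an error of at most
$$C\|T\|_A\,\mu^{-1/2}\sqrt{\ln(2+CV/\mu)}.$$
Since $V/\mu>5^{-d}$, the square root is at most $C_\kappa(V/\mu)^\kappa$. Q.E.D.

For a frequency $\nu\in\mathbb Z^d$, put $\nu_M=-(\nu_1+\dots+\nu_d)$ and
$$b(\nu)=\prod_{j=1}^M(1+|\nu_j|)^{-1}.$$

*Proposition 4:* The series $\sum b(\nu)$ converges. If $g(x)=\sum c_\nu e^{i\nu\cdot x}$ with $|c_\nu|\le b(\nu)$, then for every real $\mu>0$ there is a trigonometric polynomial $T$ with at most $\mu$ terms such that $\|g-T\|_\infty\le C\mu^{-\gamma}$.

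*Proof:* Divide the frequencies into $M$ sets according to the first $j$ at which $|\nu_j|$ is largest. Any $d$ of the numbers $\nu_1,\dots,\nu_M$ form a coordinate system for the lattice. The corresponding linear change of $x$ preserves supremum norms and numbers of terms. It is therefore enough to treat a set on which $|\nu_M|=\max_j|\nu_j|$.

Let block $l$ consist of the frequencies in this set with $2^{l_j}\le1+|\nu_j|<2^{l_j+1}$ for $j\le d$. Put $V_l=2^{|l|}$ and $l^*=\max_jl_j$. The block has at most $2^dV_l$ members, and each satisfies $b(\nu)\le2^{-l^*}/V_l$. The sum of $b$ over the block is thus at most $2^{d-l^*}$, which is summable in $l$.

Define
$$y_l=l^*-|l|/d\ge0,\qquad \lambda_l=V_l/\mu,\qquad \omega_l=2^{y_l}\max(\lambda_l,1/\lambda_l)\ge1.$$
The index $l$ is determined by $|l|$ and the $d$ nonnegative integers $l^*-l_j$, whose sum is $dy_l$. Hence, for every $\theta>0$,
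$$\sum_l\omega_l^{-\theta}\le\Bigl(\sum_{a\ge0}2^{-\theta a/d}\Bigr)^d\ \sum_{a\ge0}\min(2^a/\mu,\ \mu/2^a)^\theta, \tag{4b}$$
and the right side is bounded uniformly in $\mu$.

Apply Proposition 3 to block $l$, allowing $\mu\,\omega_l^{-1/(8d)}$ terms. Take $\kappa=1/(2d)$ if $\lambda_l\ge1$ and $\kappa=3/(2d)$ otherwise. In both cases
$$2^{-y_l}\lambda_l^{\kappa-1/d}\le\omega_l^{-1/(2d)},\qquad \tfrac12+\kappa\le2.$$
Since $2^{-l^*}=2^{-y_l}(\mu\lambda_l)^{-1/d}$, the error on the block is at most
$$C\mu^{-\gamma}\,2^{-y_l}\lambda_l^{\kappa-1/d}\,\omega_l^{(1/2+\kappa)/(8d)}\le C\mu^{-\gamma}\omega_l^{-1/(4d)}.$$
By (4b), the total error is at most $C\mu^{-\gamma}$ and the total number of terms is at most $C\mu$. Dividing $\mu$ by a constant completes the proof. Q.E.D.

Log likelihood ratios are unbounded, so a periodic approximation is not enough. The next proposition covers their whole range without losing a logarithmic factor.

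*Proposition 5:* For every integer $m\ge1$ there are at most $m$ exponents $s$ with $S=\{1,\dots,M\}$, and complex numbers $c_s$, such that
$$\Bigl|\min_jy_j-\sum_sc_sy^s\Bigr|\le Cm^{-\gamma}\sum_jy_j\qquad\text{for all }y\in[0,\infty)^M. \tag{4c}$$

*Proof:* For $x\in\mathbb R^d$ put $x_M=0$, $\bar x=M^{-1}\sum_{j\le M}x_j$, and
$$h(x)=\exp\Bigl(\min_{j\le M}x_j-\bar x\Bigr),\qquad w(x)=\sum_{j\le M}e^{x_j-\bar x}.$$
Both $\bar x-\min x_j$ and $\max x_j-\bar x$ are at least $(\max x_j-\min x_j)/M\ge\|x\|_1/(Md)$. Thus $h$ is integrable, and
$$w(x)\ge e^{3\eta\|x\|_1},\qquad \eta:=1/(3Md). \tag{4d}$$

For $t\in\mathbb R^d$ put $t_M=-\sum_{j\le d}t_j$ and $s_j=1/M+it_j$. Writing $\min_{j\le M}e^{x_j}=\int_0^1\prod_{j\le d}\mathbf 1[x_j>\ln u]\,du$, we find
$$\hat h(t)=\int h(x)e^{-it\cdot x}dx=\int_0^1\prod_{j\le d}\frac{u^{-s_j}}{s_j}\,du=\prod_{j=1}^M\frac1{s_j}.$$
In particular, $|\hat h(\eta(\nu+\zeta))|\le Cb(\nu)$ for $\nu\in\mathbb Z^d$ and $\zeta\in[0,1]^d$. So $\hat h$ is integrable, and Fourier inversion holds at every $x$.

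In the inversion integral put $t=\eta(\nu+\zeta)$ and expand $e^{i\eta\zeta\cdot x}$ in its power series. Absolute convergence gives
$$h(x)=\sum_\beta\frac{(\eta x)^\beta}{\beta!}\,g_\beta(\eta x), \tag{4e}$$
where $g_\beta$ is the periodic function whose $\nu$th Fourier coefficient is
$$(\eta/2\pi)^d\int_{[0,1]^d}(i\zeta)^\beta\,\hat h(\eta(\nu+\zeta))\,d\zeta .$$
This coefficient is at most $Cb(\nu)$ in modulus, uniformly in $\beta$.

Use Proposition 4 to replace each $g_\beta$ by a polynomial $T_\beta$ with at most $m4^{-d}2^{-|\beta|}$ terms. Only finitely many $T_\beta$ are nonzero. Since $2^\gamma<3$, the resulting error in (4e) is at most
$$Cm^{-\gamma}\sum_\beta\frac{3^{|\beta|}|(\eta x)^\beta|}{\beta!}=Cm^{-\gamma}e^{3\eta\|x\|_1}\le Cm^{-\gamma}w(x).$$

In the finitely many remaining monomials $x^\beta$, replace $x_j$ by $\sin(\varepsilon x_j)/\varepsilon$. The change is bounded by $\varepsilon^2$ times a fixed polynomial in $\|x\|_1$. By (4d) it is at most $m^{-\gamma}w(x)$ everywhere once $\varepsilon$ is small enough.

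Each monomial has now become a sum of at most $\prod_j(\beta_j+1)$ exponentials. The total number of terms is at most
$$m4^{-d}\Bigl(\sum_{a\ge0}(a+1)2^{-a}\Bigr)^d=m.$$
We have therefore found at most $m$ real frequencies $t$, and coefficients $c_t$, with
$$\Bigl|h(x)-\sum_tc_te^{it\cdot x}\Bigr|\le Cm^{-\gamma}w(x).$$
For positive $y$, put $x_j=\ln(y_j/y_M)$ and multiply by $(\prod_jy_j)^{1/M}=y_Me^{\bar x}$. This gives (4c), which extends to nonnegative $y$ by continuity. Q.E.D.

*Theorem 2:* For every $k\ge1$ there are at most $k/2$ exponents $s$ and coefficients $c_s$, depending only on $k$ and $M$, such that
$$\Bigl|P_e(E_1\otimes\dots\otimes E_N,\pi)-\operatorname{Re}\sum_sc_s\,\pi^s\prod_{l=1}^NH_s(E_l)\Bigr|\le Ck^{-\gamma} \tag{4f}$$
for every $N$, all problems $E_1,\dots,E_N$ (not necessarily in $\mathcal E$), and all priors $\pi$.

*Proof:* If $k<2^{M+1}$, use the empty sum and a large enough $C$. Otherwise let $m=\lfloor k/2^{M+1}\rfloor$. Inclusion and exclusion gives
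$$\sum_jy_j-\max_jy_j=\sum_{|S|\ge2}(-1)^{|S|}\min_{j\in S}y_j .$$
Apply Proposition 5 to each minimum, with $|S|$ in place of $M$. The corresponding rate $\frac12+\frac1{|S|-1}$ is at least $\gamma$. The left side is thus approximated within $Cm^{-\gamma}\sum_jy_j$ by at most $2^Mm\le k/2$ terms $c_sy^s$.

Put $y_j=\pi_jf_j$, where the $f_j$ are the densities of the product problem, and integrate. The left side integrates to $P_e$, and $\sum_jy_j$ integrates to 1. Taking real parts and using (2c) gives (4f). Q.E.D.

*Theorem 3:* For each $M\ge2$ there are constants $0<c_M\le C_M<\infty$ such that, for all $k\ge1$,
$$c_M\,k^{-(M+1)/(2M-2)}\le\Delta_M(k)\le C_M\,k^{-(M+1)/(2M-2)} .$$

*Proof:* The lower bound follows from Theorem 1, since $k+M\le(M+1)k$. For the upper bound, take the real and imaginary parts of the $H_s$ in Theorem 2, padded with zeros to length $k$. By (4f), two problems with the same summary have Bayes errors within $2Ck^{-\gamma}$ of each other. Q.E.D.

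For two equally likely classes, let $\hat P$ be the estimate in (4f) and put
$$U=\min(\hat P+Ck^{-3/2},\ \rho/2).$$
This number is computed from at most $k+1$ real quantities accumulated by multiplication over the coordinates. In every dimension it satisfies $P_e\le U\le P_e+2Ck^{-3/2}$. By (1a), it tends to zero as $N\to\infty$ exactly when discrimination is asymptotically perfect. It is thus an upper bound of the kind sought in [17].

## V. A Single Additive Measure

Theorem 1 shows that every summary leaves a gap. For a single nonnegative additive measure one can also say exactly when the upper bound is trivial. Let $M=2$, let the priors be equal, and put $B=-\ln\rho$.

*Proposition 6:* Let $\Phi\ge0$ be a summary of length 1 with $\Phi(E\otimes F)=\Phi(E)+\Phi(F)$ and $\Phi(f,f)=0$.

a) If $\Phi(E_n)/B(E_n)\to\infty$ for some sequence in $\mathcal E$ with $0<B(E_n)\to0$, then the best upper bound on $P_e$ in terms of $\Phi$ is identically ½.

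b) Otherwise there are $K,b>0$ such that $P_e\le\frac12\exp[-\min(b,\Phi/K)]$ on $\mathcal E$.

*Proof:* a) The value $\Phi=0$ is attained with $P_e=\frac12$. Fix $\varphi>0$, write $E_n=(f,g)$, and let $N_n=\lceil\varphi/\Phi(E_n)\rceil$ for large $n$. By continuity, some $F_n=(f,(1-t)f+tg)$ with $0\le t\le1$ satisfies $\Phi(F_n)=\varphi/N_n$. Concavity of $\rho$ in $t$ gives $B(F_n)\le B(E_n)$. The product of $N_n$ copies of $F_n$ therefore has $\Phi=\varphi$ and
$$B\le B(E_n)+\varphi B(E_n)/\Phi(E_n)\to0.$$
By (1a), its Bayes error tends to ½.

b) In this case there are $K,b>0$ such that $\Phi\le KB$ whenever $B\le b$. Hence $B\ge\min(b,\Phi/K)$ throughout $\mathcal E$, and (1a) applies. Q.E.D.

*Example 2*

Take $f=(\delta,1-\delta)$ and $g=(\delta^2,1-\delta^2)$. Then $J\ge(\delta-\delta^2)\ln(1/\delta)$, while $B\le-\ln(1-\delta)$. Letting $\delta\to0$ places J in case a), which recovers Van Ness's theorem.

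## VI. Conclusions

For a fixed number of classes with known densities, the best summary of length $k$ determines the Bayes error to within order $k^{-(M+1)/(2M-2)}$, uniformly in the number of independent coordinates. Equivalently, absolute accuracy $\varepsilon$ requires, and can be obtained from, on the order of $\varepsilon^{-2(M-1)/(M+1)}$ numbers. This is $\varepsilon^{-2/3}$ for two classes and $\varepsilon^{-1}$ for three. No rule for combining coordinates improves on the order reached by multiplying Hellinger transforms.

The results concern absolute accuracy and give no relative estimate of a very small $P_e$. We have not optimized the dependence of the constants on $M$, nor studied the numerical conditioning of the coefficients in (4f). The corresponding question for densities estimated from training data is not treated here.
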